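\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Quadratic Control of Markovian Jump Linear Systems\\
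in Time Nearly Linear in the Number of Mode Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal controller of a Markovian jump linear system (MJLS) is determined by one Riccati equation per mode, and the jump chain couples these equations.
The known guarantees for solving them are either superlinear in the number of modes or polynomial in the effective horizon.
In this paper, we give a randomized algorithm that avoids both costs.
For a mean-square stabilizable MJLS with $n_s$ observed modes and positive definite cost weights, it returns with high probability a stabilizing controller whose cost is within a factor $1+\epsilon$ of the optimum.
In real arithmetic, its running time is the number of nonzero transition probabilities, times a polynomial in the state and input dimensions and in $\log(n_s\kappa/\epsilon)$.
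Here $\kappa$ is a given bound on the system matrices and on the normalized Riccati solution.
No stabilizing initial policy is needed, and the jump chain is arbitrary.
The algorithm accesses the dynamics only through exact one-step updates of value functions and of second moments, and for fixed state dimension it uses polylogarithmically many of them.
The main tool is a sparse approximate inverse for self-adjoint coupled Lyapunov operators, built from positive parts of random combinations of their Green's functions.
\end{abstract}

\section{Introduction}

Markovian jump linear systems (MJLS) model plants whose dynamics switch according to a finite Markov chain \citep{costa}.
\citet{source} proposed their quadratic control as a benchmark for Markov decision processes (MDPs) with mixed continuous and discrete state variables.
One of their motivations for policy optimization was computational.
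The optimal controller solves a system of coupled algebraic Riccati equations (AREs), one for each mode, and this system becomes hard to solve when there are many modes.
They reported a simulation with $100$ modes and suggested policy-based methods for large switching systems.

How hard is the problem as the number of modes grows?
Even the evaluation of one policy requires the solution of coupled Lyapunov equations, a nonsymmetric linear system with about $n_sd^2/2$ unknowns for $n_s$ modes and $d$ states.
Solving it by elimination can take time superquadratic in $n_s$.
Solving it by iteration takes a number of passes over the modes that grows with the effective horizon of the closed loop.
The convergence theorem of \citet{source} takes exact policy evaluation as given, and its iteration bound is itself polynomial in $n_s$ and in the initial cost.

We show that neither cost is necessary.
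Suppose that the system is mean-square stabilizable, that the cost weights are scaled to be at least $I$, and that $\kappa$ bounds the system matrices and the Riccati solution.
Then a controller within a factor $1+\epsilon$ of the optimum can be computed, with probability $1-\delta$, in
\[
\nnz(\mathcal P)\cdot \poly\Big(d,\;k,\;\log\frac{n_s\kappa}{\epsilon\delta}\Big)
\]
real arithmetic operations (Theorem~\ref{thm:main}).
Here $k$ is the number of inputs and $\nnz(\mathcal P)$ is the number of nonzero transition probabilities.
For fixed $d$ and $k$, this is the time needed to read the model, up to logarithmic factors.

The algorithm does not in fact read the state matrices, the input matrices or the transition probabilities.
It only calls two \emph{sweeps}: the one-step backward update of a quadratic value function, and the one-step forward update of second moments.
These are the two recursions behind the policy gradient formula of \citet{source}.
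For fixed $d$, polylogarithmically many sweeps suffice, whereas methods that treat each mode locally can need a number proportional to $\kappa$ (Section~\ref{sec:local}).
Our sweeps are exact expectations, so the results concern computation and not sample complexity.
The polynomials have large degree, and we make no claim about practical speed or bit complexity.

\paragraph{Related work.}
Coupled AREs are classically solved by value iteration \citep{costa}, Newton's method \citep{damm} or semidefinite programming \citep{aitrami}.
Policy optimization for MJLS was analyzed by \citet{source,tac} and \citet{bhadu}.
Certainty equivalent learning \citep{du,sattar} uses a Riccati solver as a subroutine.
To our knowledge, no earlier method is both nearly linear in $\nnz(\mathcal P)$ and polylogarithmic in $\kappa$, even for policy evaluation with $d=2$.

For $d=1$, policy evaluation is an M-matrix system.
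Such systems can be solved in nearly linear time from their entries \citep{st,cohen,ajss}, as can Hermitian block diagonally dominant systems \citep{klpss}.
Coupled Lyapunov equations with $d\ge2$ belong to neither class in general, and some other block versions of Laplacians are as hard as arbitrary linear systems \citep{kz}.
From matrix-vector products, \citet{jlmsst} recover preconditioners for symmetric M-matrices in nearly quadratic time.
For general matrices, the number of products must be at least proportional to the condition number \citep{dem}.

We borrow several ideas.
Continuation in a shift, with a new scaling or preconditioner at each step, is used by \citet{ajss} and \citet{jlmsst}.
Our preconditioner has the additive multilevel form of \citet{bpx}.
Its nested random samples recall \citet{tz}, and it is decoded by bit tests as in \citet{cm}.
Lemma~\ref{lem:Z} adapts standard arguments for cross-positive operators and Dirichlet forms \citep{sv,cipriani}.
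Lemma~\ref{lem:kato} is in the spirit of \citet{kato}, and a related sum of symmetric parts appears in the analysis of \citet{cohen}.
What we believe to be new is the construction in Proposition~\ref{prop:sparse} and the two theorems that it yields.

\section{Background and Preliminaries}

\subsection{Notation}
Let $\V$ be the space of tuples $X=(X_1,\dots,X_{n_s})$ of real symmetric $d\times d$ matrices.
Products, inverses and the order $\succeq$ are taken mode by mode, and $I$ also denotes the tuple of identities.
The \emph{support} of $X$ is the set of modes with $X_i\ne0$.
We set $\ip XY=\sum_i\tr(X_iY_i)$, $|X|=\ip XX^{1/2}$ and $\|X\|_\infty=\max_i\|X_i\|$, where $\|X_i\|$ is the spectral norm.
Splitting each $X_i$ by the signs of its eigenvalues gives $X=X_+-X_-$ with $X_\pm\succeq0$ and $\ip{X_+}{X_-}=0$.
The map $X\mapsto X_+$ is the Euclidean projection onto a convex cone, so it is $1$-Lipschitz.

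For a linear operator $T$, we write $T^*$ for its adjoint and $\|T\|$ for its Euclidean operator norm.
A scalar stands for the corresponding multiple of the identity operator.
For self-adjoint operators, $\le$ compares quadratic forms, and $|X|_H^2=\ip X{HX}$ when $H>0$.
An operator $T$ is \emph{order preserving} if $X\succeq0$ implies $TX\succeq0$.
In that case $T^*$ is also order preserving.

\subsection{Markovian Jump Linear Systems}
Consider the system and cost
\[
x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+e_t,\qquad
C=\E\sum_{t=0}^\infty\gamma^t\big(x_t^TQ_{\omega_t}x_t+u_t^TR_{\omega_t}u_t\big),
\]
where $x_t\in\R^d$ and $u_t\in\R^k$.
The mode $\omega_t$ is a Markov chain on $\{1,\dots,n_s\}$ with transition matrix $\mathcal P=(p_{ij})$, and both $x_t$ and $\omega_t$ are observed.
The noise $e_t\sim\mathcal N(0,\sigma_e^2I)$ is independent, and $\gamma\in(0,1]$, with $\sigma_e=0$ if $\gamma=1$.
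Write $\cE_i(X)=\sum_jp_{ij}X_j$.

A policy $u_t=-K_{\omega_t}x_t$ with gains $\hat K=(K_i)$ defines the order preserving operator
\[
\Phi_{\hat K}(X)_i=\gamma(A_i-B_iK_i)^T\cE_i(X)(A_i-B_iK_i).
\]
We call $\hat K$ \emph{stabilizing} if $\Phi_{\hat K}$ has spectral radius less than one.
This is mean-square stability of the closed loop scaled by $\sqrt\gamma$ \citep[Theorem 3.9]{costa}.
The coupled Lyapunov equations then have the solution $P^{\hat K}=(1-\Phi_{\hat K})^{-1}(Q+\hat K^TR\hat K)$, and
\begin{equation}\label{eq:cost}
C(\hat K)=\E\big[x_0^TP^{\hat K}_{\omega_0}x_0\big]+\sigma_e^2\sum_{t\ge1}\gamma^t\,\E\tr P^{\hat K}_{\omega_t}.
\end{equation}

Define the \emph{backward sweep} $\cF$ and its adjoint, the \emph{forward sweep}, by
\begin{equation}\label{eq:sweep}
\cF(X)_i=\gamma\bmat{A_i&B_i}^T\cE_i(X)\bmat{A_i&B_i},\qquad
\cF^*(\Sigma)_j=\gamma\sum_ip_{ij}\bmat{A_i&B_i}\Sigma_i\bmat{A_i&B_i}^T.
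\end{equation}
A product with $\Phi_{\hat K}$ or $\Phi_{\hat K}^*$ takes one sweep.
For $X\succeq0$, set
\[
\cQ(X)_i=\diag(Q_i,R_i)+\cF(X)_i,\qquad
x^T\cR(X)_ix=\min_u\bmat{x\\u}^T\cQ(X)_i\bmat{x\\u}.
\]
Thus $\cR(X)_i$ is a Schur complement of $\cQ(X)_i$, and the coupled AREs are $P=\cR(P)$.
If the weights are positive definite and a stabilizing policy exists, they have a unique positive definite solution $P^\star$, and $P^\star=P^{\hat K^\star}$ for the optimal policy $\hat K^\star$ \citep{costa}.

\begin{assumption}\label{as}
A stabilizing policy exists, and $Q_i\succeq I$ and $R_i\succeq I$ for all $i$.
A number $\kappa\ge2$ is given with $\|P_i^\star\|\le\kappa$ and $\|[A_i\ B_i]\|^2\le\kappa$ for all $i$.
\end{assumption}

Any positive definite weights satisfy the lower bounds after the cost is multiplied by a constant.

\subsection{Computational Model}
An \emph{operation} is an arithmetic operation or a comparison on real numbers, a memory access, or the draw of a random bit.
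An eigendecomposition of a symmetric $d\times d$ matrix counts as $\poly(d)$ operations.
The weights $Q_i,R_i$ are known.
Sweeps are counted separately.
When the model is given, a sweep takes $\nnz(\mathcal P)\poly(d,k)$ operations.
Our algorithms stop if they exceed their stated budget or meet an undefined step, which can happen only on their failure events.

We use two concentration inequalities.
\begin{itemize}
\item[(C1)] \citep{tropp} Let $Y$ be a random self-adjoint operator in dimension $D$, with $0\le Y\le u$ and $\E Y\ge v$.
The average of $t$ independent copies is at least $v/2$, except with probability at most $De^{-tv/(8u)}$.
\item[(C2)] \citep{achlioptas} Fix a vector $y$, and let $g_1,\dots,g_t$ have independent uniform $\pm1$ coordinates in an orthonormal basis.
Then $t^{-1}\sum_j\ip{g_j}{y}^2$ lies between $\frac12|y|^2$ and $\frac32|y|^2$, except with probability at most $2e^{-t/24}$.
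\end{itemize}

\section{Policy Evaluation and Optimal Control in Nearly Linear Time}

\subsection{Main Results}

\begin{theorem}[Optimal control]\label{thm:main}
Let Assumption~\ref{as} hold, let $\epsilon,\delta\in(0,\frac12)$, and put $\Lambda=\log_2\frac{n_sd\kappa}{\epsilon\delta}$.
There is a randomized algorithm that uses $\poly(d,\Lambda)$ exact sweeps and $n_s\poly(d,k,\Lambda)$ other operations, and with probability at least $1-\delta$ returns a tuple $X$ and a stabilizing policy $\hat K$ such that
\[
\|X-P^\star\|_\infty\le\epsilon,\qquad P^{\hat K}\preceq(1+\epsilon)P^\star .
\]
When the model is given, the total number of operations is $\nnz(\mathcal P)\poly(d,k,\Lambda)$.
\end{theorem}

By \eqref{eq:cost}, the policy satisfies $C(\hat K)\le(1+\epsilon)C(\hat K^\star)$ for every initial distribution.
Theorem~\ref{thm:main} rests on the following result, which applies to $\Phi=\Phi_{\hat K}$ for any stabilizing $\hat K$.

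\begin{theorem}[Policy evaluation]\label{thm:eval}
Let $\Phi$ be an order preserving operator on $\V$ with spectral radius less than one, and let $\kappa\ge2$ be given with $(1-\Phi)^{-1}I\preceq\kappa I$.
Let $\epsilon,\delta,\Lambda$ be as in Theorem~\ref{thm:main}.
Using $\poly(d,\Lambda)$ products with $\Phi$ and $\Phi^*$ and $n_s\poly(d,\Lambda)$ other operations, one can construct a linear map that, with probability at least $1-\delta$, is within $\epsilon$ of $(1-\Phi)^{-1}$ in operator norm.
This map and its adjoint can be applied at the same cost.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item For a self-adjoint operator with the sign pattern of a Lyapunov operator, we build a sparse approximate inverse from a few linear solves (Section~\ref{sec:sym}).
\item We show that, in balanced coordinates, such an operator preconditions a general Lyapunov operator. Continuation then gives Theorem~\ref{thm:eval} (Section~\ref{sec:nonsym}).
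\item We reduce the coupled AREs to $O(\Lambda^2\log\Lambda)$ policy evaluations, which gives Theorem~\ref{thm:main} (Appendix~\ref{sec:ric}).
\end{enumerate}

The following terms will keep track of costs and truncation errors.
A computation is \emph{cheap} if it uses $\poly(d,\Lambda)$ products with $\Phi,\Phi^*$ and $n_s\poly(d,\Lambda)$ other operations.
An operator $T$ with $\|T\|\le2^{\poly(d,\Lambda)}$ is \emph{available} if, for each $b\ge\Lambda$, we can apply a linear map within $2^{-b}$ of $T$, and the adjoint of that map, using $\poly(d,b)$ products and $n_s\poly(d,b)$ other operations.

Sums and products of $\poly(d,\Lambda)$ available operators are available.
Moreover,
\begin{equation}\label{eq:neumann}
T\text{ available},\quad \|T^t\|\le2^{O(\Lambda)}\Big(1-\frac1{\poly(d,\Lambda)}\Big)^t\ \text{ for all }t
\quad\Longrightarrow\quad \sum_{t\ge0}T^t\text{ available}.
\end{equation}
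Indeed, the series can be cut after $\poly(d,b)$ terms.
An error $2^{-b'}$ in $T$ changes $T^t$ by at most $t2^{-b'}(\|T\|+1)^t$, so $b'=\poly(d,b)$ suffices.
Each use of these rules raises the degree of the polynomials, so we will nest them only a bounded number of times.

An operator is \emph{sparse} if it is stored explicitly as $M=\sum_\alpha\psi_\alpha\ip{\psi_\alpha}{\cdot}$, and each mode lies in the support of $O(d^3\Lambda^7)$ of the tuples $\psi_\alpha$.
Applying $M$ takes $O(n_sd^5\Lambda^7)$ operations, whatever it cost to construct $M$.

\subsection{A Sparse Approximate Inverse in the Self-Adjoint Case}\label{sec:sym}

We call $H$ a \emph{Z-operator} if $\ip X{HY}\le0$ whenever $X,Y\succeq0$ and $\ip XY=0$.
A scalar minus an order preserving operator is a Z-operator.

\begin{lemma}\label{lem:Z}
Let $H$ be a self-adjoint Z-operator on $\V$.
\begin{enumerate}
\item[(a)] If $HV\succeq0$ for some $V\succ0$, then $H\ge0$.
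\end{enumerate}
If $H>0$, then the following also hold.
\begin{enumerate}
\item[(b)] $H^{-1}$ is order preserving.
\item[(c)] If each mode lies in the support of at most $q$ of the tuples $\psi_\alpha$, then $|\sum_\alpha\psi_\alpha|_H^2\le2q\sum_\alpha|\psi_\alpha|_H^2$.
\item[(d)] If $HG\succeq0$ and $HN\succeq0$, then $|G-(G-N)_+|_H^2\le\ip G{HN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ be a unit eigenvector for the least eigenvalue $\theta$.
The tuple $X'=X_++X_-$ has unit norm, and $\ip{X'}{HX'}=\theta+4\ip{X_+}{HX_-}\le\theta$.
So $X'$ is also an eigenvector for $\theta$.
Then $\theta\ip{X'}V=\ip{X'}{HV}\ge0$ and $\ip{X'}V>0$.

(b) If $HX\succeq0$, then $0\le\ip{X_-}{HX}\le-|X_-|_H^2$, so $X_-=0$.

(c) We write $H$ as a sum of nonnegative forms, each involving at most two modes.
By (b), the tuple $V=H^{-1}I+\eta I$ satisfies $V\succ0$ and $HV\succeq0$ for small $\eta>0$.
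Let $H_{ij}$ be the block of $H$ that maps mode $j$ to mode $i$.
For $i\ne j$, let $D_{ij}$ be the symmetric solution of $D_{ij}V_i+V_iD_{ij}=-H_{ij}(V_j)$.
For each pair $\{i,j\}$, define $H^{\{i,j\}}$ by
\[
(H^{\{i,j\}}X)_i=D_{ij}X_i+X_iD_{ij}+H_{ij}(X_j),
\]
by the same formula with $i$ and $j$ exchanged, and by zero at the other modes.
This operator is self-adjoint and maps $V$ to $0$.

If $X,Y\succeq0$ and $\ip XY=0$, then $X_iY_i=0$ for every $i$, so the terms containing $D_{ij}$ contribute nothing to $\ip X{H^{\{i,j\}}Y}$.
Applying the Z-property of $H$ to tuples supported on single modes gives $\tr(X_iH_{ij}(Y_j))\le0$ for all $i,j$, including $i=j$.
Hence each $H^{\{i,j\}}$ is a Z-operator, and so is the block diagonal remainder $H-\sum_{\{i,j\}}H^{\{i,j\}}$.
The remainder maps $V$ to $HV\succeq0$.
By (a), all these operators are nonnegative, and hence so is each block of the remainder.
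Each of the resulting forms involves at most $2q$ of the $\psi_\alpha$.
Apply the Cauchy--Schwarz inequality to each form and sum.

(d) Put $Z=G-N$, so that $G-Z_+=N-Z_-$. Then
\[
|G-Z_+|_H^2=\ip{G-Z_+}{H(N-Z_-)}=\ip G{HN}-\ip{HG}{Z_-}-\ip{Z_+}{HN}+\ip{Z_+}{HZ_-}.
\]
The two subtracted inner products are nonnegative, and the last term is nonpositive.
\end{proof}

We now describe the construction.
Let $\hat e_1,\dots,\hat e_d$ be the standard basis of $\R^d$.
An \emph{atom} is a tuple supported on one mode, where it equals $\hat e_p\hat e_p^T$ or $\frac12(\hat e_p\pm\hat e_{p'})(\hat e_p\pm\hat e_{p'})^T$ with $p<p'$.
There are $n_a=n_sd^2$ atoms $E_a$.
We label them by distinct strings $a\in\{0,1\}^\ell$, where $\ell=\lceil\log_2(n_a+1)\rceil$, and write $\dist$ for the Hamming distance.
Two properties will be used.
\begin{itemize}
\item[(A1)] Every $Y\in\V$ can be written as $\sum_ay_aE_a$ with $\sum_ay_a^2=|Y|^2$.
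Use each diagonal entry of $Y_i$ as a coefficient, and each entry above the diagonal twice, with opposite signs.
\item[(A2)] The Gram matrix of the atoms has norm at most $d$.
It is symmetric with nonnegative entries, and its row sums equal $d$ because $\sum_aE_a=dI$ and every atom has trace one.
\end{itemize}

Each atom generates a potential $G_a$, which is typically nonzero at every mode.
Algorithm~1 lets the potentials of a random set of atoms compete, and keeps only the part by which one exceeds the others.
Few atoms can win at any one mode, which gives sparsity.
Lemma~\ref{lem:Z}(d) bounds the energy of the part that is discarded.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: One random dictionary for $H$, with spectrum in $[1,2^J)$}

\smallskip
Let $U_0$ be the set of all atoms.
For $m=1,\dots,\bar m$, form $U_m$ by keeping each element of $U_{m-1}$ independently with probability $\frac12$.
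For each scale $\lambda\in\{1,2,4,\dots,2^{J-1}\}$:
\begin{enumerate}
\item With $\Gamma_{ab}=\lambda\ip{E_a}{(H+\lambda)^{-1}E_b}$, find weights $w_a\in[\frac23,3\sqrt{n_a}]$ such that $\Gamma w\le4dw$ entrywise.
Define $G_a=w_a(H+\lambda)^{-1}E_a$.
\item For $0\le m\le\bar m$, define
\[
N_a^m=\sum_{b\in U_m\setminus\{a\}}\big(2\dist(a,b)-1\big)G_b,\qquad
\phi_a^m=(G_a-N_a^m)_+,\qquad \phi_a^{-1}=0 .
\]
\item For $0\le m\le\bar m$ and $a\in U_m$, add $\psi_a^m=\phi_a^m-\phi_a^{m-1}$ to the dictionary.
\end{enumerate}
\end{minipage}}
\end{center}

The individual tuples $G_a$ and $N_a^m$ are never formed.
The coefficients $2\dist(a,b)-1$ are chosen so that, for fixed $\lambda$ and $m$, all the $\phi_a^m$ can be recovered from $2\ell+1$ linear solves.

\begin{proposition}\label{prop:sparse}
Let $H$ be a self-adjoint Z-operator with spectrum in $[1,2^J)$, where $J=O(\Lambda)$.
Suppose that $(H+\lambda)^{-1}$ is available for $\lambda\in\{1,2,4,\dots,2^{J-1}\}$.
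For any fixed $c$, a cheap computation returns a sparse operator $M$ that, with probability at least $1-2^{-c\Lambda}$, satisfies
\[
M\le H^{-1}\le\beta M,\qquad\beta=O(d^2\Lambda^4).
\]
\end{proposition}

\begin{proof}
Let $\bar m$ be the least integer with $2^{\bar m}\ge640\,n_aJ\ell d$, so that $\bar m=O(\Lambda)$.
We omit the index $\lambda$ when the scale is fixed.

\emph{The weights.}
By Lemma~\ref{lem:Z}(b), applied to $H+\lambda$, the matrix $\Gamma$ has nonnegative entries.
By (A2), $\|\Gamma\|\le d$.
So $\bar w=\sum_{t\ge0}(\Gamma/2d)^t\mathbf 1$ has entries in $[1,2\sqrt{n_a}]$ and satisfies $\Gamma\bar w\le2d\bar w$.
By \eqref{eq:neumann}, we can cheaply compute $w$ within $\frac13$ of $\bar w$ in each entry.
Then $\frac23\bar w\le w\le\frac43\bar w$, which gives the properties in Algorithm~1.
The weights do not depend on the sets $U_m$.
We have $G_a\succeq0$ and
\begin{equation}\label{eq:schur}
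\ip{G_a}{(H+\lambda)G_b}\ge0,\qquad
\sum_b\ip{G_a}{(H+\lambda)G_b}=\frac{w_a(\Gamma w)_a}{\lambda}\le\frac{4dw_a^2}{\lambda}.
\end{equation}

\emph{Computing the dictionary.}
Fix $\lambda$ and $m$.
Let $S=\sum_{b\in U_m}G_b$, and let $S^{p,v}$ be the same sum restricted to labels whose $p$-th bit is $v$.
Each of these $2\ell+1$ tuples takes one application of $(H+\lambda)^{-1}$.
For a string $\xi$ of length $l\le\ell$, put
\[
Z^\xi=S-2\sum_{p\le l}S^{p,1-\xi_p}=\sum_{b\in U_m}\big(1-2\dist(\xi,b_1\cdots b_l)\big)G_b .
\]
For $a\in U_m$ we have $Z^a=G_a-N_a^m$, and $Z^a\preceq Z^\xi$ for every prefix $\xi$ of $a$.

Fix a mode $i$ and a length $l$.
We claim that $Z_i^\xi$ has a positive eigenvalue for fewer than $2d$ strings $\xi$ of length $l$.
Let $S^\xi$ be the sum of $G_b$ over the $b\in U_m$ with prefix $\xi$.
Then $Z^\xi\preceq2S^\xi-S$ and $0\preceq S^\xi\preceq S$.
If $Z_i^\xi$ has a positive eigenvalue, then $S_i^{-1/2}S_i^\xi S_i^{-1/2}$ has an eigenvalue above $\frac12$, where inverses are taken on the range of $S_i$.
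These matrices are positive semidefinite and their traces sum to at most $d$, which proves the claim.

Apply the resolvent accurately enough that every computed $\tilde Z_i^\xi$ is within $\tau$ of $Z_i^\xi$ in Frobenius norm.
At each mode $i$, grow strings one bit at a time, and keep a string only if the largest eigenvalue of $\tilde Z_i^\xi$ exceeds $\tau$.
By the claim, fewer than $2d$ strings of each length are kept, so this takes $\poly(d,\ell)$ operations per mode.
Set $(\tilde\phi_a^m)_i=(\tilde Z_i^a)_+$ if $a\in U_m$ is kept, and $(\tilde\phi_a^m)_i=0$ otherwise.
In the first case the Frobenius error is at most $\tau$.
If $a\in U_m$ is not kept, then $Z_i^a\preceq2\tau I$, so the error is at most $2\sqrt d\,\tau$.

Since $U_m\subseteq U_{m-1}$, we obtain $\tilde\psi_a^m=\tilde\phi_a^m-\tilde\phi_a^{m-1}$ for every $a\in U_m$.
Index the dictionary by $\alpha=(\lambda,m,a)$.
For every outcome of the sampling,
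\begin{equation}\label{eq:dict}
|\tilde\psi_\alpha-\psi_\alpha|_H\le4\tau\sqrt{2^Jn_sd},
\end{equation}
and each mode lies in the support of at most $q=4d(\bar m+1)J$ of the $\tilde\psi_\alpha$.
Omitting zero tuples, define
\[
M_0=\sum_\alpha\frac{\tilde\psi_\alpha\ip{\tilde\psi_\alpha}{\cdot}}{|\tilde\psi_\alpha|_H^2}.
\]

\emph{Upper bound.}
By Lemma~\ref{lem:Z}(c), the map $F:y\mapsto\sum_\alpha y_\alpha H^{1/2}\tilde\psi_\alpha/|\tilde\psi_\alpha|_H$ has $\|F\|^2\le2q$.
Hence
\begin{equation}\label{eq:upper}
H^{1/2}M_0H^{1/2}=FF^*\le2q .
\end{equation}

\emph{Lower bound in expectation.}
The formulas of Algorithm~1 define $\phi_a^m$ and $\psi_a^m$ for every atom $a$, whether or not $a\in U_m$.
They depend only on the sampling of the other atoms, so they are independent of the event $a\in U_m$, which has probability $2^{-m}$.
Put $Y_a^m=G_a-\phi_a^m$.
Both $(H+\lambda)G_a$ and $(H+\lambda)N_a^m$ are nonnegative combinations of atoms.
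Lemma~\ref{lem:Z}(d), applied to $H+\lambda$, and \eqref{eq:schur} give
\begin{equation}\label{eq:energy}
\E|Y_a^m|_H^2\le\E\ip{G_a}{(H+\lambda)N_a^m}\le8\ell d\,2^{-m}\,\frac{w_a^2}{\lambda}.
\end{equation}
By \eqref{eq:schur}, the final bound also holds for $m=-1$, where $Y_a^{-1}=G_a$.
Since $\psi_a^m=Y_a^{m-1}-Y_a^m$,
\begin{equation}\label{eq:energy2}
\E|\psi_a^m|_H^2\le48\ell d\,2^{-m}\,\frac{w_a^2}{\lambda}.
\end{equation}

Fix $X$ with $|X|_H=1$, and let $X_\lambda$ be its component in the eigenspaces of $H$ with eigenvalues in $[\lambda,2\lambda)$.
Then $|(H+\lambda)X_\lambda|^2\le5\lambda|X_\lambda|_H^2$.
Expanding $(H+\lambda)X_\lambda$ by (A1) gives
\begin{equation}\label{eq:expand}
X=\sum_{\lambda,a}c_{\lambda,a}G_{\lambda,a},\qquad
\sum_{\lambda,a}\frac{c_{\lambda,a}^2w_{\lambda,a}^2}{\lambda}\le5 .
\end{equation}
For $\alpha=(\lambda,m,a)$ in the dictionary, put $y_\alpha=2^mc_{\lambda,a}$.
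By independence, the sum over $m$ telescopes in expectation:
\[
\E\sum_\alpha y_\alpha\psi_\alpha=\sum_{\lambda,a}c_{\lambda,a}\,\E\phi^{\bar m}_{\lambda,a}
=X-\sum_{\lambda,a}c_{\lambda,a}\,\E Y^{\bar m}_{\lambda,a}.
\]
By \eqref{eq:energy}, \eqref{eq:expand} and the Cauchy--Schwarz inequality, the last sum has $H$-norm at most $(40\,n_aJ\ell d\,2^{-\bar m})^{1/2}\le\frac14$.
By independence, \eqref{eq:energy2} and \eqref{eq:expand},
\[
\E\sum_\alpha y_\alpha^2|\psi_\alpha|_H^2\le240(\bar m+1)\ell d .
\]

Equation \eqref{eq:expand} also bounds $\sum_\alpha|y_\alpha|$ by $2^{O(\Lambda)}$, uniformly in $X$ and in the sampling.
By \eqref{eq:dict}, we can therefore choose $\tau=2^{-O(\Lambda)}$ so that $\sum_\alpha|y_\alpha|\,|\tilde\psi_\alpha-\psi_\alpha|_H\le\frac14$ always holds.
Then
\[
\E\sum_\alpha y_\alpha\ip{HX}{\tilde\psi_\alpha}\ge\frac12,\qquad
\E\sum_\alpha y_\alpha^2|\tilde\psi_\alpha|_H^2\le500(\bar m+1)\ell d .
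\]
The Cauchy--Schwarz inequality gives $\frac14\le500(\bar m+1)\ell d\cdot\E\ip{HX}{M_0HX}$.
Since $X$ was arbitrary,
\begin{equation}\label{eq:lower}
\E\,H^{1/2}M_0H^{1/2}\ge v:=\frac1{2000(\bar m+1)\ell d}.
\end{equation}

\emph{Averaging.}
We have $q/v=O(d^2\Lambda^4)$.
Let $\bar M$ be the average of $O(d^2\Lambda^5)$ independent copies of $M_0$.
By \eqref{eq:upper}, \eqref{eq:lower} and (C1), we have $\frac v2H^{-1}\le\bar M\le2qH^{-1}$, except with probability $2^{-c\Lambda-1}$.
Each mode lies in the support of $O(d^3\Lambda^7)$ of the tuples in $\bar M$.

\emph{Estimating the normalizations.}
It remains to find each $|\tilde\psi_\alpha|_H^2$ up to a constant factor.
Define $\mathcal BX=\big(\sqrt\lambda\,H(H+\lambda)^{-1}X\big)_\lambda$, with one component per scale.
This operator is available, because $H(H+\lambda)^{-1}=1-\lambda(H+\lambda)^{-1}$.
For $h\in[1,2^J)$,
\[
\tfrac29h\le\sum_\lambda\frac{\lambda h^2}{(h+\lambda)^2}\le\sum_{\lambda\le h}\lambda+\sum_{\lambda>h}\frac{h^2}\lambda\le4h,
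\]
where the lower bound uses the scale with $\lambda\le h<2\lambda$.
Since $H\ge1$, a linear map $\tilde{\mathcal B}$ within $\frac1{10}$ of $\mathcal B$ satisfies $\frac13|X|_H\le|\tilde{\mathcal B}X|\le3|X|_H$.
Compute $\tilde{\mathcal B}^*g_j$ for $O(\Lambda)$ fresh sign vectors $g_j$.
By (C2), except with probability $2^{-c\Lambda-1}$, the average of $\ip{\tilde{\mathcal B}^*g_j}{\tilde\psi_\alpha}^2$ is within a factor $18$ of $|\tilde\psi_\alpha|_H^2$ for every tuple in $\bar M$.
These inner products are cheap, because each one is a sum over the support of $\tilde\psi_\alpha$.
Use the estimates in $\bar M$ and divide by $36q$ to obtain $M$.
\end{proof}

Proposition~\ref{prop:sparse} builds a preconditioner from resolvents.
In turn, a preconditioner for one shift of $H$ supplies the resolvents needed for the next shift.

\begin{corollary}\label{cor:sym}
Let $H$ be an available self-adjoint Z-operator with $1\le H\le2^J$, where $J=O(\Lambda)$.
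Then the conclusion of Proposition~\ref{prop:sparse} holds for $H$.
\end{corollary}

\begin{proof}
For $\mu=2^J,2^{J-1},\dots,1$, we construct a sparse $M_\mu$ with $M_\mu\le(H+\mu)^{-1}\le\beta M_\mu$.
We may assume $\beta\ge2$, and start with the scalar $M_{2^J}=2^{-J-1}$.
For smaller $\mu$, apply Proposition~\ref{prop:sparse} to $(H+\mu)/\mu$, whose spectrum lies in $[1,2^{J+1}/\mu)$.
This requires $(H+\nu)^{-1}$ for some values $\nu\in[2\mu,2^{J+1}]$.
For each of them there is an earlier shift $\mu'$ with $\mu'\le\nu\le2\mu'$.
The operator $M'=M_{\mu'}/2$ satisfies $M'\le(H+\nu)^{-1}\le2\beta M'$.
Thus $1-M'(H+\nu)$ contracts the norm $|\cdot|_{H+\nu}$ by the factor $1-1/(2\beta)$, and
\[
(H+\nu)^{-1}=\sum_{t\ge0}\big(1-M'(H+\nu)\big)^tM'
\]
is available by \eqref{eq:neumann}.
This series uses only $H$ and a stored sparse operator, so the cost does not compound from shift to shift.
Finally, $M_1\le H^{-1}\le2\beta M_1$.
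A union bound over the $J$ shifts, with a larger $c$, completes the proof.
\end{proof}

\subsection{From the Self-Adjoint Case to General Jump Chains}\label{sec:nonsym}

The symmetric part of an operator can be a poor preconditioner for it, as happens when the modes move around a directed cycle.
The next lemma repairs this by adding the symmetric parts seen at all time scales.

\begin{lemma}\label{lem:kato}
Suppose that $\ip X{TX}\ge|X|^2$ for all $X$, and that $\|T\|\le2^J$. Define
\[
\Pi_\lambda=\lambda(T+\lambda)^{-1},\qquad
H=\sum_{\lambda\in\{1,2,4,\dots,2^J\}}\lambda\Big(1-\frac{\Pi_\lambda+\Pi_\lambda^*}2\Big).
\]
Then $\frac12\le H\le2^{J+1}$, and the singular values of $H^{-1/2}TH^{-1/2}$ lie in $[\frac1{4(J+1)},5]$.
\end{lemma}

\begin{proof}
Put $\Delta_\lambda=1-\Pi_\lambda$, so that $\lambda\Delta_\lambda=T\Pi_\lambda$.
Let $e(Y)=\ip Y{TY}^{1/2}$, which is a norm, and let $h_\lambda(X)^2=\lambda\ip X{\Delta_\lambda X}$.
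Then $\ip X{HX}=\sum_\lambda h_\lambda(X)^2$.
Writing $X=\Delta_\lambda X+\Pi_\lambda X$ gives
\begin{equation}\label{eq:h}
h_\lambda(X)^2=\lambda|\Delta_\lambda X|^2+e(\Pi_\lambda X)^2,\qquad
|X|^2\ge|\Delta_\lambda X|^2+|\Pi_\lambda X|^2 .
\end{equation}
So $h_\lambda$ is a norm, $\Delta_\lambda$ and $\Pi_\lambda$ are contractions, $h_\lambda(X)\le\sqrt\lambda|X|$, and $h_1(X)^2\ge\frac12|X|^2$.
This gives the bounds on $H$.
Replacing $T$ by $T^*$ does not change $e$, $h_\lambda$ or $H$, so all estimates also hold for $\Delta_\lambda^*$ and $\Pi_\lambda^*$.

For the upper bound, let $\bar\lambda=2^J$.
The identity $2\lambda\Delta_{2\lambda}-\lambda\Delta_\lambda=\lambda\Delta_\lambda\Delta_{2\lambda}$ telescopes to
\[
T=\Delta_1+\sum_{\lambda<\bar\lambda}\lambda\Delta_\lambda\Delta_{2\lambda}+\Delta_{\bar\lambda}(T+\bar\lambda)\Delta_{\bar\lambda}.
\]
By \eqref{eq:h},
\[
|\ip Y{TX}|\le|Y||X|+\sum_{\lambda<\bar\lambda}h_\lambda(Y)h_{2\lambda}(X)+2h_{\bar\lambda}(Y)h_{\bar\lambda}(X)\le5|Y|_H|X|_H .
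\]

For the lower bound, we first show that any two scales $\lambda,\nu$ satisfy
\begin{equation}\label{eq:two}
h_\nu(\Pi_\lambda X)\le h_\nu(X)+3h_\lambda(X).
\end{equation}
If $\nu\le\lambda$, then $h_\nu(\Pi_\lambda X)\le h_\nu(X)+\sqrt\nu|\Delta_\lambda X|\le h_\nu(X)+h_\lambda(X)$.
If $\nu\ge2\lambda$, use
\[
\Delta_\nu\Pi_\lambda=\frac\lambda\nu\,\Pi_\nu\Delta_\lambda,\qquad
\Pi_\nu\Pi_\lambda=\frac{\nu\Pi_\lambda-\lambda\Pi_\nu}{\nu-\lambda}.
\]
These give $\sqrt\nu|\Delta_\nu\Pi_\lambda X|\le h_\lambda(X)$ and $e(\Pi_\nu\Pi_\lambda X)\le2h_\lambda(X)+h_\nu(X)$, and \eqref{eq:two} follows from \eqref{eq:h}.

Applied to $T^*$, inequality \eqref{eq:two} yields $|\Pi_\lambda^*X|_H\le|X|_H+3\sqrt{J+1}\,h_\lambda(X)$.
Hence $\sum_\lambda|\Pi_\lambda^*X|_H\le4(J+1)|X|_H$, and
\[
|X|_H^2=\sum_\lambda\ip{\Pi_\lambda^*X}{TX}\le4(J+1)\,|X|_H\,|TX|_{H^{-1}}.\qedhere
\]
\end{proof}

To meet the hypothesis of Lemma~\ref{lem:kato}, we change coordinates in each mode so that a value matrix and a state covariance coincide.
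This is the balancing transformation of \citet{moore}.

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $L=1-\Phi$ and $V=L^{-1}I$, so that $I\preceq V\preceq\kappa I$.
If $|X|\le1$, then $-V\preceq X\preceq V$.
Hence an order preserving operator that maps $V$ below $\theta V$ has norm at most $\theta\kappa\sqrt{n_sd}$.
For $\nu\ge0$, the operator
\begin{equation}\label{eq:res1}
(L+\nu)^{-1}=\sum_{t\ge0}(1+\nu)^{-t-1}\Phi^t
\end{equation}
is order preserving.
Also $\Phi V\preceq V$ and $(L+\nu)V\succeq(\nu+1/\kappa)V$.
Therefore
\begin{equation}\label{eq:powers}
\|\Phi^t\|\le\kappa\sqrt{n_sd},\qquad
\|(L+\nu)^{-t}\|\le\kappa\sqrt{n_sd}\,(\nu+1/\kappa)^{-t}.
\end{equation}
By \eqref{eq:neumann} and \eqref{eq:res1}, $(L+\nu)^{-1}$ is available for $\nu\ge\frac14$.
If $(L+\mu)^{-1}$ is available, then by \eqref{eq:powers} so is
\begin{equation}\label{eq:res2}
(L+\nu)^{-1}=\sum_{t\ge0}(\mu-\nu)^t(L+\mu)^{-t-1}
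\end{equation}
for $\nu\in[\mu/4,\mu]$, and also for $\nu=0$ if $\mu\le1/\kappa$.

We treat the shifts $\mu=\frac12,\frac14,\dots$ in turn, ending with the first $\mu\le1/\kappa$.
Stage $\mu$ makes $(L+\mu)^{-1}$ available through a series that involves only $L$, $L^*$ and stored data.
At the start of the stage, $(L+\nu)^{-1}$ is available for all $\nu\ge\mu/2$, by \eqref{eq:res1}, \eqref{eq:res2} and the earlier stages.

\emph{Balancing.}
Compute tuples $P$ and $\chi$ such that $(L+\frac\mu2)P$ and $(L+\frac\mu2)^*\chi$ both lie between $\frac12I$ and $\frac32I$.
By \eqref{eq:res1} and \eqref{eq:powers}, the eigenvalues of $P_i$ and $\chi_i$ lie in $[\frac25,2^{O(\Lambda)}]$.
Set
\[
D=\big(\chi^{-1/2}(\chi^{1/2}P\chi^{1/2})^{1/2}\chi^{-1/2}\big)^{1/2},\qquad\cS(X)=DXD .
\]
Then $D^2\chi D^2=P$, so $V':=\cS^{-1}P=\cS\chi\succ0$.
The operators $\cS$ and $\cS^{-1}$ are self-adjoint and order preserving, with norms $2^{O(\Lambda)}$.
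Define
\[
T=\frac2\mu\,\cS^{-1}(L+\mu)\cS .
\]
Both $T-1$ and $T^*-1$ are Z-operators, and
\[
(T-1)V'=\tfrac2\mu\,\cS^{-1}(L+\tfrac\mu2)P\succeq0,\qquad
(T^*-1)V'=\tfrac2\mu\,\cS(L+\tfrac\mu2)^*\chi\succeq0 .
\]
Lemma~\ref{lem:Z}(a) gives $T+T^*\ge2$.
Also $\|T\|\le2^J$ for a known $J=O(\Lambda)$.

\emph{Preconditioning.}
Let $H$ be the operator of Lemma~\ref{lem:kato}.
Each
\[
\Pi_\lambda=\tfrac{\lambda\mu}2\,\cS^{-1}\big(L+\mu+\tfrac{\lambda\mu}2\big)^{-1}\cS
\]
is order preserving and available.
So $H$ is an available self-adjoint Z-operator.
Corollary~\ref{cor:sym}, applied to $2H$, yields after rescaling a sparse $M$ with $M\le H^{-1}\le\beta M$.
The singular values of $\bar T=M^{1/2}TM^{1/2}$ then lie in $[\frac1{4\beta(J+1)},5]$.
We have $MT^*MT=M^{1/2}\bar T^*\bar TM^{-1/2}$, and $M$ has condition number $2^{O(\Lambda)}$.
Hence \eqref{eq:neumann} applies to the series
\begin{equation}\label{eq:final}
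T^{-1}=\frac1{25}\sum_{t\ge0}\Big(1-\frac1{25}MT^*MT\Big)^tMT^*M .
\end{equation}
We store $D$ and $M$.
Then $(L+\mu)^{-1}=\frac2\mu\cS T^{-1}\cS^{-1}$ is available through \eqref{eq:final}, which completes the stage.

\emph{Cost.}
The series \eqref{eq:final} does not call $H$ or any earlier stage.
So the nesting of calls is the same in every stage.
Proposition~\ref{prop:sparse} calls resolvents of $H$, these call $H$, the operator $H$ calls \eqref{eq:res1} or \eqref{eq:res2}, and \eqref{eq:res2} calls \eqref{eq:final} for an earlier shift.
Each of the $O(\Lambda)$ stages is therefore cheap, with the same polynomial bound.
For $c$ large enough, all stages succeed with probability at least $1-2^{-\Lambda}\ge1-\delta$.
After the last stage, $L^{-1}$ is available by \eqref{eq:res2}.
Taking $b=\Lambda$ gives accuracy $\epsilon$.
\end{proof}

\section{Examples}

\subsection{A Long Chain of Modes}\label{sec:local}
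Call a method \emph{mode-local} if the block it submits to a sweep at mode $i$, and the gain it returns there, depend only on $i$, $Q_i$, $R_i$, the parameters $(n_s,\kappa,\epsilon)$, shared random bits, and the $i$-th blocks of earlier answers.
Value iteration is mode-local.
So is the natural policy gradient method with prescribed stepsizes, when it starts from fixed gains and evaluates policies by iterating the Lyapunov recursion.
Such methods can need exponentially more sweeps than Theorem~\ref{thm:main}, in terms of $\log\kappa$.

Take $d=k=\gamma=1$ and $n=n_s\ge4$.
Mode $i<n$ jumps to $i+1$, and mode $n$ is absorbing.
Let $A_i=Q_i=1$ for $i<n$, and let $A_n=0$.
Let $B_1=1$, $B_i=0$ for $i>1$, and $R_i=n$ for all $i$.
Consider the two instances $Q_n=2$ and $Q_n=2n+2$.
They have $P_2^\star=n$ and $P_2^\star=3n$, and both satisfy Assumption~\ref{as} with $\kappa=3n$.
The value at mode $1$ is
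\[
P_1^{\hat K}\ge1+nK_1^2+P_2^\star(1-K_1)^2=P_1^\star+(n+P_2^\star)(K_1-K_1^\star)^2,
\]
where $K_1^\star$ equals $\frac12$ or $\frac34$, and $P_1^\star\le n$.
For $\epsilon<\frac1{32}$, no gain $K_1$ is $(1+\epsilon)$-optimal in both instances.
In a mode-local method, information moves by at most one mode per sweep.
With fewer than $n-1=\kappa/3-1$ sweeps, the returned $K_1$ thus has the same distribution in both instances, and the method fails on one of them with probability at least $\frac12$.

\subsection{Scalar States}
For $d=1$, the operator $\Phi$ in Theorem~\ref{thm:eval} is any entrywise nonnegative matrix with spectral radius less than one.
In particular, take $\Phi=\gamma\mathcal P$ with $\gamma<1$ and $\kappa=\max\{2,1/(1-\gamma)\}$.
The discounted value function of any Markov chain with rewards in $[-1,1]$ can then be found to accuracy $\epsilon$, with probability $1-\delta$, from $\poly(\Lambda)$ products with $\mathcal P$ and $\mathcal P^T$ and $n_s\poly(\Lambda)$ other operations.
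This also covers dense chains that are never written down but admit fast products, such as Kronecker products of small chains.

\section{Conclusion}
We showed that the quadratic control problem for a stabilizable MJLS with positive definite weights can be solved in a number of real arithmetic operations that is nearly linear in the number of mode transitions, polynomial in the state and input dimensions, and polylogarithmic in the conditioning and the accuracy.
For fixed state dimension, the algorithm needs only polylogarithmically many exact backward and forward sweeps.
In this model, the coupling between modes therefore adds only a polylogarithmic factor to the cost of reading the problem.
It remains to lower the degrees of the polynomials, to analyze rounding errors, and to decide whether the forward sweep can be avoided at the same cost.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

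\section{From Policy Evaluation to the Coupled Riccati Equations}\label{sec:ric}

Assumption~\ref{as} holds throughout this appendix.
We connect the coupled AREs to a trivial problem by a path of control problems.
The solution is holomorphic along this path, so extrapolation can take long steps, and policy iteration corrects each step.

\subsection{A Path of Auxiliary Problems}

For $s>0$, give the controller an extra action.
After each jump, it may move the state from $x$ to any $v$ at cost $s^{-1}\|x-v\|^2$.
For $X\succ0$,
\[
\min_v\big\{s^{-1}\|x-v\|^2+v^TX_jv\big\}=x^T\cM_s(X)_jx,\qquad\cM_s(X)=(X^{-1}+sI)^{-1},
\]
with minimizer $v=(I+sX_j)^{-1}x$.
The Riccati map of this problem is $\cR_s=\cR\circ\cM_s$.

A policy $\pi=(W_i,K_i)_i$ uses $v=W_jx$ and $u=-K_ix$.
Define a tuple $c_\pi\succeq I$ and an order preserving operator $\Phi_\pi$ by
\[
(c_\pi+\Phi_\pi X)_i=\bmat{I\\-K_i}^T\cQ\big(s^{-1}(I-W)^T(I-W)+W^TXW\big)_i\bmat{I\\-K_i}.
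\]
For $s=0$, we require $W=I$ and omit the term with $s^{-1}$, which gives the original problem.
For every $\pi$ and $X\succ0$, we have $\cR_s(X)\preceq c_\pi+\Phi_\pi X$.
Equality holds for the \emph{greedy} policy of $X$, which has $W=(I+sX)^{-1}$ and uses the gains that minimize $\cQ(\cM_s(X))$.
Finding the greedy policy, computing $c_\pi$, and applying $\Phi_\pi$ or $\Phi_\pi^*$ each take one sweep and $n_s\poly(d,k)$ other operations.

When $\Phi_\pi$ has spectral radius less than one, we call $\pi$ stabilizing and write $P^\pi=(1-\Phi_\pi)^{-1}c_\pi$.
We use two comparison rules.
\begin{itemize}
\item[(P1)] If $X\succ0$ and $X\succeq\theta c_\pi+\Phi_\pi X$ with $\theta>0$, then $\pi$ is stabilizing and $P^\pi\preceq X/\theta$.
\item[(P2)] If $\pi$ is stabilizing and $X\preceq c_\pi+\Phi_\pi X$, then $X\preceq P^\pi$.
\end{itemize}
In (P1), $\Phi_\pi X\preceq(1-\theta/\|X\|_\infty)X$, so $\Phi_\pi^t\to0$.
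Both inequalities then follow by applying the order preserving operator $(1-\Phi_\pi)^{-1}$.

\begin{lemma}\label{lem:path}
For each $s>0$, the map $\cR_s$ has a fixed point $P(s)$ with
\[
Q\preceq P(s)\preceq P^\star,\qquad P(s)\succeq(1-s\kappa^2)P^\star .
\]
The function $P(s)$ extends holomorphically to $\re s>0$, where $\|P(s)-Q\|_\infty\le y+y^2$ with $y=\kappa/\re s$.
\end{lemma}

\begin{proof}
Let $X^0=Q$ and $X^{t+1}=\cR_s(X^t)$.
For real $s>0$, the map $\cR_s$ is monotone and $Q\preceq\cR_s(X)\preceq\cR(X)$.
So the iterates increase, stay below $P^\star$, and converge to a fixed point $P(s)$.

Now let $\re s>0$, and write $\re X$ for the Hermitian part of a complex matrix or tuple.
If $\re X\succ0$, then $X$ is invertible and $\re X^{-1}\succ0$.
If $\re X\succeq\theta I$ with $\theta>0$, then $\|X^{-1}\|\le1/\theta$.
Hence $\re X\succ0$ implies that $\cM_s(X)$ exists, has positive definite Hermitian part, and has blocks of norm at most $1/\re s$.
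By \eqref{eq:sweep}, the blocks of $\cF(\cM_s(X))$ have positive semidefinite Hermitian part and norm at most $y$.
So $\Theta=\cQ(\cM_s(X))_i$ satisfies $\re\Theta\succeq I$, and its input block satisfies $\|\Theta_{uu}^{-1}\|\le1$.
The Schur complement $\Theta_{xx}-\Theta_{xu}\Theta_{uu}^{-1}\Theta_{ux}$ is therefore within $y+y^2$ of $Q_i$.
Its Hermitian part is at least $I$, because its sesquilinear form at $x$ equals that of $\Theta$ at $(x,-\Theta_{uu}^{-1}\Theta_{ux}x)$.
By induction, every $X^t$ is holomorphic in $s$ and satisfies the stated bound.
The iterates converge on the positive real axis, so Vitali's theorem gives the holomorphic extension.

It remains to prove the lower bound for real $s$.
We may assume $\theta:=1-s\kappa^2>0$.
Put $\theta'=(\theta^{-1}+s\kappa)^{-1}$, so that $\theta-s\kappa\le\theta'\le1$.
Since $P^\star\preceq\kappa I$, we have $\cM_s(\theta P^\star)\succeq\theta'P^\star$.
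Also $\cQ(\theta'P^\star)\succeq(1-\theta')\diag(Q,0)+\theta'\cQ(P^\star)$.
Therefore
\[
\cR_s(\theta P^\star)\succeq Q+\theta'(P^\star-Q)\succeq\theta P^\star+s\kappa^2Q-s\kappa P^\star\succeq\theta P^\star .
\]
By (P1), the greedy policy $\pi$ of $P(s)$ is stabilizing, and $P^\pi=P(s)$.
Rule (P2) gives $\theta P^\star\preceq P(s)$.
\end{proof}

\subsection{Local Convergence of Policy Iteration}

Set $P(0)=P^\star$ and $\zeta_0=1/(16\kappa^2)$.
Local quadratic convergence of policy iteration is classical \citep{damm}.
We need a radius that does not depend on $s$ or $n_s$.

\begin{lemma}\label{lem:local}
Let $s\ge0$ and $\|X-P(s)\|_\infty\le\zeta\le\zeta_0$.
Then the greedy policy $\pi$ of $X$ is stabilizing, and
\[
P(s)\preceq P^\pi\preceq(1+6\kappa\zeta^2)P(s).
\]
\end{lemma}

\begin{proof}
We first compare two minimizers.
Let $g$ and $g'$ be inner products with $(1-\zeta)g\le g'\le(1+\zeta)g$, and let $z$ and $z'$ minimize their squared norms over the same affine subspace.
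For $f=z'-z$, we have $g(f,z)=g'(f,z')=0$. Hence
\[
g(f,f)=(g-g')(f,z')\le\zeta\,g(f,f)^{1/2}g(z',z')^{1/2}.
\]
Since $g(z',z')=g(z,z)+g(f,f)$, it follows that
\begin{equation}\label{eq:greedy}
g(z',z')\le(1-\zeta^2)^{-1}g(z,z).
\end{equation}

Write $P=P(s)$.
Since $P\succeq I$, we have $(1-\zeta)P\preceq X\preceq(1+\zeta)P$.
For $s>0$, apply \eqref{eq:greedy} to the form $s^{-1}\|x-v\|^2+v^TP_jv$ and to the same form with $X_j$, holding $x$ fixed.
This gives
\[
s^{-1}(I-W)^T(I-W)+W^TPW\preceq(1-\zeta^2)^{-1}\cM_s(P).
\]
Comparing the minima of the two forms shows that $\cM_s(X)$ lies between $(1\pm\zeta)\cM_s(P)$, which also holds for $s=0$.
So $\cQ(\cM_s(X))$ lies between $(1\pm\zeta)\cQ(\cM_s(P))$, and \eqref{eq:greedy} applies to the choice of gains.
Together these give
\[
c_\pi+\Phi_\pi P\preceq(1-\zeta^2)^{-2}\cR_s(P)\preceq(1+3\zeta^2)P\preceq P+3\kappa\zeta^2c_\pi .
\]
Rule (P1) with $\theta=1-3\kappa\zeta^2\ge\frac12$ gives stability and the upper bound.
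Rule (P2) gives the lower bound.
\end{proof}

In the setting of Lemma~\ref{lem:local}, both $c_\pi$ and $(1-\Phi_\pi)^{-1}I$ are at most $P^\pi\preceq2\kappa I$.
So Theorem~\ref{thm:eval} computes $P^\pi$ to accuracy $2\kappa^2\zeta^2$, and the result is within $8\kappa^2\zeta^2$ of $P(s)$.
Since $8\kappa^2\zeta_0=\frac12$, starting within $\zeta_0$ of $P(s)$ and taking $t$ such steps leaves an error of at most $2^{-2^t}$.

\subsection{Proof of Theorem~\ref{thm:main}}

We maintain $s>0$ and a tuple $X$ such that
\begin{equation}\label{eq:inv}
\|X-P(s)\|_\infty\le\zeta_0/2 .
\end{equation}
By Lemma~\ref{lem:path}, this holds for $s=64\kappa^3$ and $X=Q$.

While $s>1/(32\kappa^5)$, we pass from $s$ to $7s/8$ as follows.
By Lemma~\ref{lem:path}, the function $f(z)=P(s(1-z))$ is holomorphic for $|z|<1$, and $\|f(z)\|_\infty\le\bar f:=2^{13}\kappa^{12}$ for $|z|\le\frac12$.
Let $r=O(\log\kappa)$ be the least integer with $2\bar f\,3^{-r}\le\zeta_0/4$.
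Set
\[
h=\frac{\zeta_0}{8\bar fr},\qquad z_j=jh\in[0,\tfrac18]\quad(0\le j<r).
\]
The Schwarz lemma gives $\|f(z_j)-f(0)\|_\infty\le4\bar fz_j\le\zeta_0/2$.
So $X$ is within $\zeta_0$ of every $f(z_j)$.
Starting from $X$, policy iteration computes each $f(z_j)$ to accuracy $\zeta_0h^r/(4r)=2^{-O(\Lambda^2)}$, using $O(\log\Lambda)$ policy evaluations.

Let $p$ be the polynomial of degree less than $r$ that interpolates $f$ at the points $z_j$.
Hermite's formula states that
\[
f(\tfrac18)-p(\tfrac18)=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{f(z)}{z-\frac18}\prod_{j<r}\frac{\frac18-z_j}{z-z_j}\,dz .
\]
Each factor of the product has modulus at most $\frac13$.
Hence $\|f(\frac18)-p(\frac18)\|_\infty\le2\bar f\,3^{-r}\le\zeta_0/4$.
Each Lagrange basis polynomial has modulus at most $h^{-r}$ at $\frac18$, so using the computed values of $f(z_j)$ changes $p(\frac18)$ by at most $\zeta_0/4$.
The computed value of $p(\frac18)$ therefore satisfies \eqref{eq:inv} at $7s/8$.

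After $O(\log\kappa)$ passes, $s\le1/(32\kappa^5)$.
Lemma~\ref{lem:path} then gives $\|P(s)-P^\star\|_\infty\le s\kappa^3\le\zeta_0/2$, so $X$ is within $\zeta_0$ of $P^\star$.
Take $O(\log\Lambda)$ steps of policy iteration with $s=0$, so that $\|X-P^\star\|_\infty\le\zeta:=\min\{\epsilon,\zeta_0\}$.
Return $X$ and its greedy gains $\hat K$.
By Lemma~\ref{lem:local}, $\hat K$ is stabilizing and
\[
P^{\hat K}\preceq(1+6\kappa\zeta^2)P^\star\preceq(1+\epsilon)P^\star .
\]

In total there are $O(\Lambda^2\log\Lambda)$ policy evaluations, each to accuracy $2^{-O(\Lambda^2)}$.
Run each by Theorem~\ref{thm:eval}, with fresh randomness and with failure probability equal to $\delta$ divided by their number.
This uses $\poly(d,\Lambda)$ sweeps and $n_s\poly(d,k,\Lambda)$ other operations.
When the model is given, each sweep takes $\nnz(\mathcal P)\poly(d,k)$ operations, and $\nnz(\mathcal P)\ge n_s$.
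This gives the stated total. \qed

\end{document}
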